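# Limits of closed-form densities for the random mean of a uniform Ferguson–Dirichlet process over an n-dimensional ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Ferguson–Dirichlet process whose parameter measure is uniform, with total mass $c$, over the unit ball of $\mathbb R^n$ ($n\ge1$) or over its surface ($n\ge3$). We determine all $(n,c)$ for which the radial density of the random mean is elementary, Liouvillian, holonomic, or differentially algebraic. It is elementary exactly when $n$ is odd and either $c=1$, or $c=2$ and $n\ge3$. If $n$ is odd and $c$ is not an integer, it satisfies no algebraic differential equation. If $n$ is even, it satisfies a linear differential equation but is never Liouvillian, and every algebraic differential equation for it has order at least $n/2$. This bound is attained for the surface when $c=1$.

*AMS subject classifications:* primary 62E15, 60G57; secondary 12H05, 34M15

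*Keywords:* $c$-characteristic function; Differential Galois group; Ferguson–Dirichlet process; Hypertranscendence; Spherically symmetric distribution

## 1. Introduction

The random mean is among the most studied functionals of the process of Ferguson [6]. Cifarelli and Regazzini [2] expressed its one-dimensional distribution as an Abel-type integral. See [15, 18] for later developments and [5] for recent inversion formulas. James [8] remarks that these integrals do not always have simple forms, total mass one being the general exception. We ask when a simple form is impossible.

Let $\mu$ be the uniform measure of total mass $c>0$ on the unit ball of $\mathbb R^n$ or on its surface. Let $U\sim D(\mu)$ and $\boldsymbol X=\int\boldsymbol y\,dU(\boldsymbol y)$. Put

$$N=n\ \text{ for the surface},\qquad N=n+2\ \text{ for the ball}.$$

For $N\ge2$, one coordinate of $\mu$ has density proportional to $(1-y^2)^{(N-3)/2}$. Dickey, Jiang and Kuo [4] studied $\boldsymbol X$ through its $c$-characteristic function

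$$E(1-i\boldsymbol t\cdot\boldsymbol X)^{-c}=\exp\Big[-\int\ln(1-i\boldsymbol t\cdot\boldsymbol y)\,d\mu(\boldsymbol y)\Big].\tag{1}$$

They expressed its density, which we write as $H(|\boldsymbol x|^2)$, in terms of a one-dimensional margin. In their examples, where $c=1$, the result is elementary in dimensions one and three, while a definite integral remains for the disk.

For $N=1$ and $N=2$, the function $H(s)$ is proportional to $(1-s)^{c/2-1}$ and $(1-s)^{c-1}$, respectively; see [9, 10] for the circle. Elementary densities with $c=1$ were found for the interval by Diaconis and Kemperman [3], and for the sphere in $\mathbb R^3$ by Jiang and Kuo [11]. Letac and Piccioni [14] give closed forms for several finite Dirichlet random walks, and obtain the mean over the sphere as a limit of such walks. We know of no earlier proof that a closed form fails to exist for any of these means.

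From now on, $N\ge3$. Our results are as follows, in terms defined in Section 2.

| Case | Nature of $H$ |
|---|---|
| $n$ odd, $c=1$; or $n\ge3$ odd, $c=2$ | elementary |
| $n$ odd, any other integer $c$ | Liouvillian, not elementary |
| $n$ odd, $c$ not an integer | satisfies no algebraic differential equation |
| $n$ even, any $c$ | holonomic, not Liouvillian, of order at least $N/2$ |

The first row and the positive half of the second follow readily from [2, 4]. The main contribution is the impossibility statements and the lower bound. The third row is an analogue of Hölder's theorem on the gamma function [7]. It excludes every finite expression built from elementary functions, indefinite integrals, and Bessel, hypergeometric or elliptic functions with fixed parameters.

Monodromy is a classical obstruction to closed forms; see Khovanskii [13]. In even dimensions we also use Frobenius' method, Ramis' exponential torus, and the idea that an element of rank one forces a differential Galois group to be large, which is prominent in Katz [12].

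Section 2 collects the definitions and the known results that we need. Section 3 treats odd dimensions, where the main theorem holds for every parameter measure with an entire density on a compact interval. Section 4 treats even dimensions, and Section 5 concludes. Two computations are placed in the appendices.

## 2. Closed-form properties of analytic functions

We work in differential fields of meromorphic germs, with constant field $\mathbb C$.

**Definition 2.1.** A function $f(s)$ is *elementary* if it lies in a field obtained from $\mathbb C(s)$ by finitely many adjunctions of algebraic elements, exponentials and logarithms. It is *Liouvillian* if indefinite integrals may also be adjoined. It is *holonomic* if $Lf=0$ for a nonzero linear differential operator $L$ over $\mathbb C(s)$. Such an $L$ of least order is a *minimal operator* of $f$.

**Definition 2.2.** The *order* of $f$, written $\operatorname{ord}f$, is the least $r$ such that $\mathcal P(s,f,\dots,f^{(r)})=0$ for some nonzero polynomial $\mathcal P$. It is $\infty$ if no such equation exists. Equivalently, it is the transcendence degree of $\mathbb C(s,f,f',\dots)$ over $\mathbb C(s)$.

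These notions are unaffected by the substitutions $s=x^2$ and $s=-z$. Functions of finite order are closed under algebraic operations, composition and indefinite integration.

**Lemma 2.1** (Ostrowski [17]; Liouville, see [19] and [1, Chapter 5]). *Let $K\supset\mathbb C(s)$ be a differential field.*

(i) *If $J_0,\dots,J_r$ have derivatives in $K$ and are algebraically dependent over $K$, then a nontrivial $\mathbb C$-linear combination of them lies in $K$.*

(ii) *Let $a,u\in K$, and suppose that no nonzero integer power of $e^u$ lies in $K$. Then $e^u$ is transcendental over $K$. If $ae^u$ has an antiderivative in an elementary extension of $K(e^u)$, then $a=r'+u'r$ for some $r\in K$.*

The next lemma collects facts from van der Put and Singer [20, Chapters 1–3, 5 and 8]. Write $\delta=z\,d/dz$.

**Lemma 2.2.** *Let $L$ be an operator over $\mathbb C(z)$, with solution space $V$ and differential Galois group $G\subset GL(V)$. Let $G^0$ be the identity component.*

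(i) *The $G$-stable subspaces of $V$ are the solution spaces of the right factors of $L$. For $f\in V$, the orbit $Gf$ spans the solution space of the minimal operator of $f$, and $\operatorname{ord}f=\dim Gf$.*

(ii) *The monodromy group lies in $G$ and meets every connected component of $G$.*

(iii) *The Liouvillian solutions form a $G$-stable subspace. It equals $V$ if and only if $G^0$ is solvable.*

(iv) *Suppose that at most one element of a basis of formal solutions at $\infty$ has a nontrivial exponential factor. Then the exponential torus at $\infty$ is $\{1+(t-1)\Pi:t\ne0\}\subset G$, where $\Pi$ is a projection of rank at most one. If $L=L''L'$ and $L'$ annihilates $\Pi V$, then $L''$ has at worst a regular singularity at $\infty$.*

*The hypothesis of* (iv) *holds for each right factor of an operator $\sum_{\nu=0}^rb_\nu(z)\delta^\nu$ whose polynomial coefficients satisfy*

$$\deg b_r<\deg b_{r-1}=\max_\nu\deg b_\nu.\tag{2}$$

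Condition (2) says that the Newton polygon at $\infty$ has just one positive slope, of length one.

## 3. Random means over an odd-dimensional ball and its surface

Let $F$ be an entire function which is nondecreasing on $[-1,1]$, with $F(-1)=0$ and $F(1)=1$. Let $\Phi$ be the distribution function of the random mean for the parameter measure $c\,dF$ on $[-1,1]$. When $n$ is odd, the first coordinate of $\boldsymbol X$ is of this type, with $F$ a polynomial.

For $-1<t<1$, integration by parts gives

$$\Theta(t):=\exp\Big[-c\int_{-1}^1\ln|t-y|\,dF(y)\Big]=(1+t)^{-cF(t)}(1-t)^{-c(1-F(t))}e^{cR(t)},\tag{3}$$

where $R(t)=\int_{-1}^1\frac{F(y)-F(t)}{y-t}\,dy$. The function $R$ is entire, and it is a polynomial if $F$ is. For an entire function $b$, define

$$
\begin{aligned}
I_-[b](x)&=\frac1\pi\int_{-1}^x(x-t)^{c-1}\sin\big(\pi cF(t)\big)\,\Theta(t)b(t)\,dt,\\
I_+[b](x)&=\frac1\pi\int_x^1(t-x)^{c-1}\sin\big(\pi c(1-F(t))\big)\,\Theta(t)b(t)\,dt,\\
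I_\infty[b](x)&=\frac1{2\pi i}\oint(1-x/t)^{c-1}\Lambda(t)b(t)\,\frac{dt}t.
\end{aligned}
$$

Here $\Lambda(t)=\exp[-c\int_{-1}^1\ln(1-y/t)\,dF(y)]$, and the contour is a circle about $0$ of radius greater than $\max(1,|x|)$. Thus $I_\infty[b]$ is entire. The formula of Cifarelli and Regazzini [2] (see also [8]) states that

$$\Phi=I_-[1]\quad\text{on }(-1,1).\tag{4}$$

Let $M_\pm$ denote analytic continuation from $x=0$ once counterclockwise around the circle $|x\mp1|=1$. Put $\sigma_-=e^{2\pi ic(1-F)}$ and $\sigma_+=e^{2\pi icF}$.

**Lemma 3.1.** *For every entire function $b$:*

(i) $I_-[b]+I_+[b]=I_\infty[b]$ *on $(-1,1)$;*

(ii) $I_\pm[b]$ *is analytic on $(-1,1)$, and* $M_\pm I_\pm[b]=I_\pm[\sigma_\pm b]$;

(iii) *if $c$ is not an integer and $I_\infty[b]=0$, then $b=0$.*

**Proof.** (i) Fix $x\in(-1,1)$. The function $t^{-1}(1-x/t)^{c-1}\Lambda(t)$ is holomorphic off $[-1,1]$. In the upper half-plane it equals $(t-x)^{c-1}\exp[-c\int\ln(t-y)\,dF(y)]$, and near the cut it is $O(|t-x|^{c-1})$. Its upper boundary value has modulus $|t-x|^{c-1}\Theta(t)$. The argument is $-\pi c(1-F(t))$ for $t>x$, and $\pi cF(t)-\pi$ for $t<x$. The lower boundary value is the complex conjugate. Collapsing the circle onto the cut proves (i).

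(ii) Substitute $t=-1+(1+x)u$, $0<u<1$, in $I_-[b]$. By (3), the only factors that are not single-valued on $0<|1+x|<2$ are

$$(1+x)^c\quad\text{and}\quad\exp\{-cF(t)[\ln(1+x)+\ln u]\}.$$

Since $F(t)=O(u)$, the integral converges locally uniformly and is holomorphic in $\ln(1+x)$. Adding $2\pi i$ to this logarithm multiplies the integrand by $\sigma_-(t)$. The proof for $I_+$ is the same.

(iii) The coefficient of $x^j$ in $I_\infty[b]$ is $(-1)^j\binom{c-1}j$ times the coefficient of $t^j$ in the Laurent series of $\Lambda b$ on $|t|>1$. None of these binomial coefficients vanishes. Hence $\Lambda b$ has only negative powers, and it tends to zero at infinity. Since $\Lambda(\infty)=1$ and $b$ is entire, $b=0$. □

**Theorem 3.1.** *Let $F$ be as above. Then $\Phi$ is not holonomic for any $c>0$. If $c$ is not an integer, then $\operatorname{ord}\Phi=\infty$.*

**Proof.** The continuations $M_-^k\Phi=I_-[\sigma_-^k]$ are linearly independent, because $\sigma_-$ is nonconstant and fractional integration is injective. So $\Phi$ is not holonomic.

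By Lemma 3.1(i) and (ii),

$$M_+^{\pm1}I_-[b]=I_-[\sigma_+^{\pm1}b]+I_\infty[(1-\sigma_+^{\pm1})b].$$

Both $M_+$ and $M_-$ fix entire functions. Applying $M_-$, $M_+$, $M_-^{-1}$, $M_+^{-1}$ in turn therefore sends $I_-[b]$ to

$$I_-[b]+I_\infty[(1-\sigma_+)(\sigma_--1)b].$$

Conjugating this loop by $M_-^k$ gives a loop which sends $\Phi$ to $\Phi+\Psi_k$, where

$$\Psi_k=I_\infty[(1-\sigma_+)(\sigma_--1)\sigma_-^k].$$

The $\Psi_k$ are entire. Hence $\Phi+\sum_{k=0}^rn_k\Psi_k$ is a continuation of $\Phi$ for all integers $n_0,\dots,n_r$.

Now let $c$ not be an integer. By Lemma 3.1(iii), the $\Psi_k$ are linearly independent. Suppose that $\mathcal P(x,\Phi,\dots,\Phi^{(r)})=0$ with $\mathcal P\neq0$. Every continuation satisfies the same equation. Choose $x_0$ near $0$ such that $\mathcal P(x_0,\cdot)\ne0$ and the Wronskian of $\Psi_0,\dots,\Psi_r$ does not vanish at $x_0$. Then $\mathcal P(x_0,\cdot)$ vanishes on the image of $\mathbb Z^{r+1}$ under an invertible affine map of $\mathbb C^{r+1}$. It is therefore zero, a contradiction. □

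Integrating out two coordinates of a density $H(|\boldsymbol x|^2)$ replaces $H(s)$ by $\pi\int_s^1H$. For odd $n$ this gives Lord's formula [16], used in [4, Theorem 3.3]:

$$H(x^2)=\mathcal D\Phi(x),\qquad\mathcal D=\Big(\frac{-1}{2\pi x}\frac d{dx}\Big)^{(n-1)/2}\frac d{dx},\qquad0<x<1.\tag{5}$$

**Theorem 3.2.** *Let $n$ be odd and $N\ge3$. Then $H$ is not holonomic. If $c$ is not an integer, then $\operatorname{ord}H=\infty$. If $c$ is an integer, then $H$ is Liouvillian, and it is elementary if and only if $c=1$, or $c=2$ and $n\ge3$.*

**Proof.** By (5), $\operatorname{ord}\Phi\le\operatorname{ord}H+n$, and $\Phi$ is holonomic if $H$ is. The first two assertions follow from Theorem 3.1.

Let $c$ be an integer. The function $g=\pi^{-1}\sin(\pi cF)\Theta$ is elementary by (3). Put $J_j(x)=\int_{-1}^x(-t)^{c-1-j}g(t)\,dt$. Equations (4) and (5) give

$$H(x^2)=\sum_{j=0}^{c-1}\binom{c-1}j(\mathcal Dx^j)\,J_j(x)+\text{an elementary function}.\tag{6}$$

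So $H$ is Liouvillian. We always have $\mathcal D1=0$. If $n=1$, then $\mathcal Dx\ne0$. If $n\ge3$, then $\mathcal Dx=0$ and $\mathcal Dx^2\ne0$. Thus all coefficients of the sum vanish exactly in the cases stated.

Suppose that $H$ is elementary in another case. Then (6) is a nontrivial relation among the $J_j$ over an elementary field containing $g$. By Lemma 2.1(i), $qg$ has an elementary antiderivative for some polynomial $q\neq0$.

Let $K_0=\mathbb C(x,\ln(1-x),\sigma_+)$, $\ell=\ln(1+x)$ and $K=K_0(\ell)$. The elements of $K_0$ are meromorphic near $-1$, so $\ell$ is transcendental over $K_0$. We have $qg=ae^u$, where

$$a=\frac{q(\sigma_+-1)}{2\pi i}\in K_0\setminus\{0\},\qquad u=\ln\Theta-i\pi cF\in K,\qquad u'\in-cF'\ell+K_0.$$

We claim that

$$r'+ku'r\notin K_0\qquad\text{for all }r\in K\setminus\{0\},\ k\in\mathbb Z\setminus\{0\}.\tag{7}$$

Regard $r$ as a rational function of $\ell$. If $p\in K_0[\ell]$ is monic and irreducible, then $p'$ is nonzero and has smaller degree. So a pole of $r$ at $p$ produces a pole of $r'$ of higher order, which $ku'r$ cannot cancel. If $r$ has no pole, it is a polynomial in $\ell$, and $r'+ku'r$ has degree $\deg r+1$. This proves (7).

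By (7), no nonzero integer power of $e^u$ lies in $K$, and $a=r'+u'r$ has no solution in $K$. This contradicts Lemma 2.1(ii). □

**Example 1.** For the spherical surface in $\mathbb R^3$ we have $F(t)=(1+t)/2$. With $c=2$,

$$H(x^2)=\frac{e^2\sin\pi x}{2\pi^2x}\,(1+x)^{-(1+x)}(1-x)^{-(1-x)},\qquad0<x<1.$$

This density and the one for $c=1$ in [11] are the only elementary members of the family. For $c=1/2$ or $c=3/2$, for instance, there is no algebraic differential equation.

## 4. Random means over an even-dimensional ball and its surface

Throughout this section, $n$ is even and $N=2m+2$ with $m\ge1$. Write $(a)_k=a(a+1)\cdots(a+k-1)$, and define

$$Q(v)=c\binom{2m}m^{-1}\sum_{j=1}^m\binom{2m}{m+j}\frac{v^j}j,\qquad e^{Q(v)}=\sum_{k\ge0}e_kv^k.$$

We begin with a series for the density. It is proved in Appendix A.

**Theorem 4.1.** *For even $n$, every $c>0$ and $0\le s<1$,*

$$H(s)=\Big(\frac{-1}\pi\frac d{ds}\Big)^{n/2-1}\sum_{k\ge0}e_kp_k(s),\qquad p_k(s)=\frac{2k+c}{\pi(c)_k}\frac{d^k}{ds^k}\big[s^k(1-s)^{k+c-1}\big].\tag{8}$$

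*Moreover, $(1-s)^{n/2-c}H(s)$ extends to an entire function.*

Continuation thus only multiplies $H$ by constants, and the argument of Section 3 does not apply. We shall instead construct further solutions of every linear equation satisfied by $H$.

On $\Omega=\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge2\}$, put

$$w=\frac{\sqrt{\tau^2+4}-\tau}2,\qquad\phi(\tau)=w^ce^{Q(w^2)}.$$

Then $\operatorname{Re}w>0$, $\tau=w^{-1}-w$ and $w(-\tau)=1/w(\tau)$. Along rays from $0$, we have $w\sim1/\tau$ in the right half-plane and $w\sim-\tau$ in the left half-plane.

The function $\cos2m\theta$ changes sign $2m$ times on $(\pi/2,3\pi/2)$. We can therefore fix angles

$$\frac\pi2<\theta_1<\eta_1<\dots<\theta_m<\eta_m<\frac{3\pi}2,\qquad\cos2m\theta_j<0<\cos2m\eta_j,\qquad\eta_j\ne\pi.$$

Set $\theta_0=0$. Since $Q$ has a positive leading coefficient, $\phi$ decays faster than any power in the directions $\theta_1,\dots,\theta_m$. It grows faster than any power in the directions $\eta_j$.

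Let $\mathcal F$ be the space of holomorphic functions on $\Omega$ of the form

$$\psi=\varrho(w)\phi+\varrho_0(w)w^c,\qquad\varrho,\varrho_0\text{ rational}.\tag{9}$$

It is closed under differentiation and multiplication by $\tau$. Its members grow at most polynomially in the directions $\theta_j$ and along all rays in the right half-plane.

For $\alpha<\beta\le\alpha+2\pi$, let $C(\alpha,\beta)$ be the path which comes from infinity along $\arg\tau=\alpha$, follows the unit circle counterclockwise to $\arg\tau=\beta$, and leaves along that ray. Powers of $\tau$ are taken with this continuous argument. Put $C_j=C(\theta_j,\theta_j+2\pi)$. For $\psi\in\mathcal F$ and $\operatorname{Re}\lambda$ sufficiently negative, define

$$W_j\psi(\lambda)=\frac{e^{-i\pi\lambda}\Gamma(1-\lambda)}{2\pi i}\int_{C_j}\tau^{\lambda-1}\psi(\tau)\,d\tau,\qquad0\le j\le m.\tag{10}$$

If $\psi=O(|\tau|^{-a})$ on the ray, with $a>0$, then $W_j\psi$ extends holomorphically to $\operatorname{Re}\lambda<a$. Indeed, shrinking the circle gives

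$$W_j\psi(\lambda)=\frac1{\Gamma(\lambda)}\int_0^{\infty e^{i\theta_j}}\tau^{\lambda-1}\psi(\tau)\,d\tau,\qquad0<\operatorname{Re}\lambda<a.\tag{11}$$

In particular, $W_j\phi$ is entire for $j\ge1$. From (10) and integration by parts,

$$
\begin{gathered}
W_j(\psi'')(\lambda)=W_j\psi(\lambda-2),\qquad W_j(-\tau\psi')(\lambda)=\lambda W_j\psi(\lambda),\\
W_j(\tau^2\psi)(\lambda)=\lambda(\lambda+1)W_j\psi(\lambda+2).
\end{gathered}\tag{12}
$$

From now on, let

$$\lambda=c-n-2\kappa,\qquad\gamma(\kappa)=\Gamma(\kappa+1)\Gamma(\kappa+n/2),\qquad a_j(\kappa)=\frac{W_j\phi(\lambda)}{\gamma(\kappa)}.$$

The next lemma is proved in Appendix B.

**Lemma 4.1.** *Let $f(z)=\sum_{k\ge0}a_0(k)z^k$, and let $f_0$ be the same series with $w^c$ in place of $\phi$.*

(i) $H(s)=2\pi^{-n/2}\Gamma(c)f(-s)$. *If $c$ is not an integer, $f_0$ is a nonzero multiple of $(1+z)^{c-n/2}$.*

(ii) *The function $f$ is annihilated by an operator satisfying* (2).

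We need a uniqueness property of the contour integrals. Consider paths $C(\alpha,\beta)$ whose rays lie in the directions $\theta_0,\dots,\theta_m$. Define the *weight* of such a path in a direction $\eta$ to be $e^{ic\eta'}$ if some $\eta'\in(\alpha,\beta)$ is congruent to $\eta$ modulo $2\pi$, and zero otherwise. Extend this linearly to finite linear combinations $C$ of these paths, and denote the weight by $\omega_C(\eta)$.

**Lemma 4.2.** *Let $\psi\in\mathcal F$ have $\varrho\ne0$ in* (9). *If $\int_C\tau^{c-n-1-2k}\psi(\tau)\,d\tau=0$ for all large integers $k$, then $\omega_C(\eta_j)=0$ for $1\le j\le m$.*

**Proof.** Fix $k_0$ so large that the integrals converge absolutely and vanish for $k\ge k_0$. For $x=re^{i\eta_j}$, $r>1$, let

$$S(x)=\int_C\tau^{c-n-2k_0}\psi(\tau)\Big(\frac1{\tau-x}+\frac1{\tau+x}\Big)d\tau.$$

Neither $x$ nor $-x$ lies on a ray of $C$. The quotient $\tau^2/(\tau^2-x^2)$ is bounded for $\tau\in C$ and $r\ge2$, so $S(x)$ is bounded as $r\to\infty$.

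If $1<r<2$, enlarge the circular parts of $C$ to a radius between $r$ and $2$. This does not change the integrals in the hypothesis. Expansion in powers of $x^2/\tau^2$ shows that the new integral corresponding to $S(x)$ is zero. Taking the residues at $\pm x$, we get

$$S(x)=-2\pi i\,r^cx^{-n-2k_0}\big[\omega_C(\eta_j)\psi(x)+\omega_C(\eta_j+\pi)\psi(-x)\big].$$

Both sides are analytic in $r>1$, so the identity holds for all such $r$. Now $\psi(-x)$ grows at most polynomially, whereas $\psi(x)$ grows faster than any power. Hence $\omega_C(\eta_j)=0$. □

Each single path $C_j$ has nonzero weight in the direction $\eta_1$. Consequently, for $\psi\in\mathcal F$ and any one $j\in\{0,\dots,m\}$,

$$W_j\psi(c-n-2k)=0\text{ for all large }k\quad\Longrightarrow\quad\varrho=0.\tag{13}$$

For $1\le j\le m$, the entire function $a_j$ vanishes at the negative integers, and it vanishes to second order at the integers $k\le-n/2$. Define

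$$u_j(z)=\sum_{k\ge0}a_j(k)z^k,\qquad Y_j(z)=u_j(z)\ln z+\sum_{k>-n/2}a_j'(k)z^k.$$

By (10) and Stirling's formula, $\sup_{|\kappa-k|\le1}|a_j(\kappa)|$ grows at most exponentially in $k$. Both series therefore converge for small $z\neq0$. By (13), $u_1$ is not a polynomial. Let $V_0$ be the span of $u_1,Y_1,\dots,u_m,Y_m$.

**Lemma 4.3.** *Let $L$ be an operator over $\mathbb C(z)$. If $Lu_1=0$, or if $Lf\in(1+z)^c\,\mathbb C(z)$, then $L$ annihilates $V_0$.*

**Proof.** After multiplication by a nonzero rational function, $L=\sum_{\nu=0}^Jz^{-\nu}L_\nu(\delta)$ with polynomials $L_\nu$. It acts on coefficient sequences by

$$(La)(\kappa)=\sum_\nu L_\nu(\kappa+\nu)\,a(\kappa+\nu).$$

Define polynomials $r_\nu$ and an operator $\widetilde L$ by

$$r_\nu(\lambda)=L_\nu(\kappa+\nu)\frac{\gamma(\kappa+J)}{\gamma(\kappa+\nu)},\qquad\widetilde L=\sum_\nu r_\nu\Big(-\tau\frac d{d\tau}\Big)\frac{d^{2\nu}}{d\tau^{2\nu}}.$$

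Then (12) gives

$$(La_j)(\kappa)=\frac{W_j(\widetilde L\phi)(\lambda)}{\gamma(\kappa+J)}.\tag{14}$$

This holds for large $\operatorname{Re}\kappa$ if $j=0$, and for all $\kappa$ if $j\ge1$. The operator $\widetilde L$ does not depend on $j$, and $\widetilde L\phi=\varrho(w)\phi$ with $\varrho$ rational.

If $Lu_1=0$, then (13) and (14) give $\varrho=0$.

Suppose instead that $Lf\in(1+z)^c\mathbb C(z)$. If $c$ is an integer, choose the rational multiplier so that $Lf$ is a Laurent polynomial. Again (13) and (14) give $\varrho=0$. If $c$ is not an integer, use Lemma 4.1(i) to choose the multiplier and $J$ so that $Lf=Tf_0$, where $T$ is a polynomial in $z^{-1}$ of degree at most $J$. Construct $\widetilde T$ as above. Then $W_0(\widetilde L\phi-\widetilde Tw^c)$ vanishes at $c-n-2k$ for all large $k$, so $\varrho=0$ by (13).

In every case, (14) now shows that $La_j$ vanishes identically for $j\ge1$. Finally,

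$$Lu_j=\sum_k(La_j)(k)z^k,\qquad LY_j=(Lu_j)\ln z+\sum_k(La_j)'(k)z^k,$$

so both are zero. □

**Lemma 4.4.** *We have $\dim V_0\ge m+1$. If $c$ is not an integer, then $\dim V_0=2m$.*

**Proof.** First let $c$ not be an integer, and suppose that $\sum_j\beta_ju_j=0$. Lemma 4.2, applied to $C=\sum_j\beta_jC_j$, gives

$$\sum_{j\le\nu}\beta_j+e^{2\pi ic}\sum_{j>\nu}\beta_j=0,\qquad1\le\nu\le m.$$

Consecutive differences give $\beta_2=\dots=\beta_m=0$, and then $\beta_1=0$. So the $u_j$ are independent. By considering the coefficient of $\ln z$, the $u_j$ and $Y_j$ together are independent. Hence $\dim V_0=2m\ge m+1$.

Now let $c$ be an integer, and put $D_j=C(\theta_1,\theta_j)$ for $j\ge2$. By (11) and analytic continuation,

$$(a_j-a_1)(\kappa)=\frac1{\gamma(\kappa)\Gamma(\lambda)}\int_{D_j}\tau^{\lambda-1}\phi\,d\tau.$$

At a large integer $\kappa=k$ we have $\lambda=-q$ for a positive integer $q$, and the expression vanishes. Thus $u_j-u_1$ is a polynomial. With $\epsilon_k=(-1)^qq!/\gamma(k)$, we also get

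$$(a_j-a_1)'(k)=-2\epsilon_k\int_{D_j}\tau^{-q-1}\phi\,d\tau,\qquad a_1(k)=\frac{\epsilon_k}{2\pi i}\int_{C_1}\tau^{-q-1}\phi\,d\tau.$$

If $\beta_1u_1+\sum_{j\ge2}\beta_j(Y_j-Y_1)=0$, Lemma 4.2 therefore gives

$$\frac{\beta_1}{2\pi i}-2\sum_{j>\nu}\beta_j=0,\qquad1\le\nu\le m.$$

Taking $\nu=m,m-1,\dots,1$ shows that all $\beta_j$ vanish. So $u_1,Y_2-Y_1,\dots,Y_m-Y_1$ are independent. In each of them the coefficient of $\ln z$ is a polynomial, while in $Y_1$ it is not. Hence $Y_1$ lies outside their span. □

**Theorem 4.2.** *Let $n$ be even, $N\ge4$ and $c>0$. Then $H$ is holonomic and is not Liouvillian. Moreover,*

$$\operatorname{ord}H\ge N/2,$$

*with equality when $c=1$. If $c$ is not an integer, then $\operatorname{ord}H\ge N-2$.*

**Proof.** By Lemma 4.1, we may work with $f$, which is holonomic. Let $L$ be its minimal operator, with solution space $V$ and Galois group $G$. By Lemma 4.3, $V_0\subset V$.

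*The density is not Liouvillian.* If $f$ is Liouvillian, so is $u_1$, by Lemma 2.2(i) and (iii). Let $V_1$ and $G_1$ be the solution space and the group of the minimal operator of $u_1$. Then $G_1^0$ is solvable, hence triangularizable by the Lie–Kolchin theorem. The vectors $(g-1)y$, with $y\in V_1$ and $g\in G_1^0$ unipotent, consequently span a proper $G_1$-stable subspace $V_2$ of $V_1$.

By Lemma 4.3, $Y_1\in V_1$. The monodromy around $z=0$ fixes $u_1$ and sends $Y_1$ to $Y_1+2\pi iu_1$. Its unipotent Jordan factor lies in $G_1^0$ and acts in the same way on these two functions. Hence $u_1\in V_2$. This is impossible, since $G_1u_1$ spans $V_1$.

*The lower bounds.* By Lemma 4.1(ii), Lemma 2.2(iv) applies to $L$. Let $Z$ be the span of the spaces $g\Pi V$, $g\in G$. Write $L=L''L'$, where $L'$ has solution space $Z$. Then $L''$ has at worst a regular singularity at $\infty$, so its solution $L'f$ has polynomial growth in sectors.

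By Theorem 4.1, $(1+z)^{-c}L'f$ is meromorphic on $\mathbb C$ with finitely many poles. Having polynomial growth, it is rational. Lemma 4.3 now gives $V_0\subset Z$. In particular $\Pi$ has rank one, say $\Pi y=\xi(y)y_0$.

The Lie algebra $\mathfrak g$ of $G$ contains every $g\Pi g^{-1}$. Therefore

$$\xi(g^{-1}f)\,gy_0\in\mathfrak gf\qquad(g\in G).$$

The Zariski open set $\{g:\xi(g^{-1}f)\ne0\}$ is nonempty, because $Gf$ spans $V$. It is stable under left multiplication by the monodromy group, because continuation multiplies $f$ by nonzero constants. By Lemma 2.2(ii) it meets every component of $G$, so it is dense. It follows that $gy_0\in\mathfrak gf$ for all $g$, that is, $Z\subset\mathfrak gf$. Hence

$$\operatorname{ord}f=\dim Gf=\dim\mathfrak gf\ge\dim V_0.$$

Lemma 4.4 gives both lower bounds, since $m+1=N/2$ and $2m=N-2$.

*Equality for $c=1$.* Here $p_k(s)=\pi^{-1}(2k+1)P_k(1-2s)$, where $P_k$ is the Legendre polynomial. Put $\Delta=v^2-2(1-2s)v+1$. For large $|v|$ we have $\Delta^{-1/2}=\sum_kP_k(1-2s)v^{-k-1}$. Integration over a large circle gives

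$$\sum_ke_kp_k(s)=\frac1{2\pi^2i}\oint\big(1+2vQ'(v)\big)e^{Q(v)}\Delta^{-1/2}\,dv.$$

Let $\mathcal M$ be the $\mathbb C(s)$-span of the integrals $A_j=\oint v^je^Q\Delta^{-1/2}dv$, $j\ge0$. The identity $\oint d(v^je^Q\Delta^{1/2})=0$ expresses $A_{j+m+1}$ through integrals of smaller index. Thus $\dim\mathcal M\le m+1$.

The polynomials $\Delta$ and $\partial_v\Delta$ are coprime over $\mathbb C(s)$. In $A_j'=-2\oint v^{j+1}e^Q\Delta^{-3/2}dv$, write $v^{j+1}$ as a polynomial combination of them and integrate by parts. This shows that $\mathcal M$ is closed under $d/ds$. By (8), $\mathcal M$ contains $H$ and all its derivatives, so $\operatorname{ord}H\le m+1$. □

**Example 2.** For the disk with $c=1$, we have $Q(v)=v/2$. Apply $1+2t\,\partial_t$ to the classical identity

$$\sum_kP_k(y)\frac{t^k}{k!}=e^{ty}J_0\big(t\sqrt{1-y^2}\big)$$

at $t=1/2$ and $y=1-2s$. With $J_0$ and $J_1$ now denoting Bessel functions, (8) becomes

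$$H(s)=\frac2\pi e^{1/2-s}\big[(1-s)J_0(\rho)-\rho J_1(\rho)\big],\qquad\rho=\sqrt{s(1-s)}.$$

This evaluates the integral in Example 2(v) of [4] for the unit disk. By Theorem 4.2, the result is not Liouvillian and satisfies no algebraic differential equation of first order.

## 5. Conclusions

For the uniform parameter measure over a ball or its surface, with $N\ge3$, the elementary densities obtainable from [4] in odd dimensions extend from $c=1$ to $c=2$ when $n\ge3$, and to no other total mass. In odd dimensions, indefinite integrals suffice for every integer total mass, and no algebraic differential equation holds for any other. In even dimensions the density is never Liouvillian, and its order grows at least linearly with the dimension. We have found this order exactly for $c=1$; for other $c$ we have proved only that it is finite and obeys the stated lower bounds.

The same conclusions hold for the radial profile over an ellipsoidal solid or surface when the parameter measure is an invertible affine image of $\mu$, because the random mean is then the same affine image of $\boldsymbol X$.

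## Appendix A. Proof of Theorem 4.1

Take $\tau>2$ and $t=2/\tau$. Write the first coordinate under $\mu/c$ as $\cos\vartheta$, where $\vartheta$ has density proportional to $\sin^{2m}\vartheta$ on $(0,\pi)$. The odd cosine moments vanish, and

$$E\cos2j\vartheta=(-1)^j\binom{2m}{m+j}\Big/\binom{2m}m.$$

Also,

$$1-it\cos\vartheta=\frac{(1-iwe^{i\vartheta})(1-iwe^{-i\vartheta})}{\tau w}.$$

Expanding the logarithms in (1), we obtain

$$E(1-itX_1)^{-c}=\tau^c\phi(\tau)=\sum_ke_k\tau^cw^{2k+c}.\tag{A.1}$$

Integration by parts $k$ times gives

$$\pi\int_0^1s^jp_k(s)\,ds=\frac{(-1)^k(2k+c)\Gamma(c)\,j!^2}{(j-k)!\,\Gamma(j+k+c+1)}\qquad(j\ge k),$$

and the integral is zero for $j<k$. The average of $(1-itx_1)^{-c}$ over the circle $|\boldsymbol x|^2=s$ in $\mathbb R^2$ is $\sum_j(c)_{2j}(-s/\tau^2)^j/j!^2$. We also use the standard expansion (see [14, Lemma 3])

$$\sum_{\nu\ge0}\frac{a\,\Gamma(2\nu+a)}{\nu!\,\Gamma(\nu+a+1)}(-\tau^{-2})^\nu=(\tau w)^a,\qquad a>0.$$

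Taking $a=2k+c$ and $j=k+\nu$ yields

$$\int_{|\boldsymbol x|<1}(1-itx_1)^{-c}p_k(|\boldsymbol x|^2)\,dx_1dx_2=\tau^cw^{2k+c}.\tag{A.2}$$

By Leibniz' rule,

$$(1-s)^{1-c}p_k(s)=\frac{(2k+c)k!}{\pi(c)_k}\sum_{j=0}^k\binom kj\binom{k+c-1}j(-s)^j(1-s)^{k-j}.$$

On each compact subset of $\mathbb C$, this grows at most exponentially in $k$. Since $e^Q$ is entire, $p=\sum_ke_kp_k$ is $(1-s)^{c-1}$ times an entire function, and the series may be integrated term by term.

By (A.1) and (A.2), the rotation-invariant signed measure $p(|\boldsymbol x|^2)\,dx_1dx_2$ has the same $c$-characteristic function as $(X_1,X_2)$. The two measures have the same radial moments and compact support, so they coincide. Each passage from dimension $d$ to $d+2$ applies $-\pi^{-1}d/ds$ to the radial density. This proves (8) and the last assertion. □

## Appendix B. Proof of Lemma 4.1

(i) Substitute $v=w^2$ in (11). For $0<\operatorname{Re}\lambda<a$,

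$$W_0(w^a)(\lambda)=\frac1{2\Gamma(\lambda)}\int_0^1(1-v)^{\lambda-1}v^{(a-\lambda)/2-1}(1+v)\,dv=\frac{a\,\Gamma\big(\frac{a-\lambda}2\big)}{2\,\Gamma\big(\frac{a+\lambda}2+1\big)}.$$

The last expression remains valid for $\operatorname{Re}\lambda<a$. By (8), the coefficient of $(-s)^j$ in $p_k$ is

$$\frac{\Gamma(c)(2k+c)(k+j)!}{\pi\,j!^2\,\Gamma(k+c-j)}=\frac{2\Gamma(c)}{\pi\,j!^2}\,W_0(w^{2k+c})(c-2-2j).$$

Multiply by $e_k$ and sum. The sum may be taken inside (10) or (11), because $w$ is bounded on the contours. Applying $(-\pi^{-1}d/ds)^{n/2-1}$ gives $H(s)=2\pi^{-n/2}\Gamma(c)f(-s)$.

The term $k=0$ alone shows that $f_0$ is a nonzero constant times the derivative of order $n/2-1$ of $(1+z)^{c-1}$. This gives the assertion about $f_0$.

(ii) Let $D=\tau\,d/d\tau$ and $v=w^2$, so that $Dv=2v(v-1)/(v+1)$. The functions $\phi(\tau)$ and $\phi(-\tau)$ have logarithmic $D$-derivatives $\rho_+=\rho(v)$ and $\rho_-=\rho(1/v)$, where

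$$\rho(v)=\frac{v-1}{v+1}\big(c+2vQ'(v)\big).$$

Both are annihilated by $D^2+AD+B$, with

$$A=-\rho_+-\rho_--\frac{D(\rho_+-\rho_-)}{\rho_+-\rho_-},\qquad B=-D\rho_+-\rho_+^2-A\rho_+.$$

These coefficients are rational in $v$ and invariant under $v\mapsto1/v$. So they are rational in $\tau^2=v+v^{-1}-2$. At $v=0$, the function $\rho_+$ is regular, $\rho_-$ has a pole of order $m$, and $D$ does not increase pole orders. Hence $A$ has exact degree $m$ in $\tau^2$, and $B$ has degree at most $m$.

Clear denominators with a polynomial of degree $d$ in $\tau^2$, and put $J=d+m$. We obtain

$$\sum_{\nu=0}^J\tau^{2\nu}T_\nu(D)\phi=0.$$

The polynomials $T_\nu$ have degree at most $2$, with equality for $\nu=d$. For $\nu>d$ they have degree at most $1$, with equality for $\nu=J$.

Apply $W_0$, use (12), and divide by $\gamma(\kappa-J)$. For large $\kappa$ this gives

$$\sum_\nu q_\nu(\kappa)\,a_0(\kappa-\nu)=0,\qquad q_\nu(\kappa)=(\lambda)_{2\nu}\,T_\nu(-\lambda-2\nu)\,\frac{\gamma(\kappa-\nu)}{\gamma(\kappa-J)}.$$

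Each nonzero $q_\nu$ is a polynomial of degree $2J+\deg T_\nu$. The operator $\sum_\nu z^\nu q_\nu(\delta+\nu)$ thus sends $f$ to a polynomial. Multiplying on the left by a suitable nonzero polynomial in $\delta$, we obtain an operator $\sum_{\nu=0}^rb_\nu(z)\delta^\nu$ which annihilates $f$. This multiplication raises the degrees of all the $q_\nu$ by the same amount. Therefore $\deg b_r=d$ and $\deg b_{r-1}=d+m\ge\deg b_\nu$ for all $\nu$, which is (2). □

## References

[1] M. Bronstein, Symbolic Integration I: Transcendental Functions, second ed., Springer, Berlin, 2005.

[2] D.M. Cifarelli, E. Regazzini, Distribution functions of means of a Dirichlet process, Ann. Statist. 18 (1990) 429–442; correction, 22 (1994) 1633–1634.

[3] P. Diaconis, J. Kemperman, Some new tools for Dirichlet priors, in: Bayesian Statistics 5, Oxford University Press, 1996, pp. 97–106.

[4] J.M. Dickey, T.J. Jiang, K.-L. Kuo, Distribution of functionals of a Ferguson–Dirichlet process over an n-dimensional ball, J. Multivariate Anal. 120 (2013) 216–225.

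[5] E. Dolera, S. Favaro, On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas, arXiv:2608.10215, 2026.

[6] T.S. Ferguson, A Bayesian analysis of some nonparametric problems, Ann. Statist. 1 (1973) 209–230.

[7] O. Hölder, Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen, Math. Ann. 28 (1887) 1–13.

[8] L.F. James, Dirichlet mean identities and laws of a class of subordinators, Bernoulli 16 (2010) 361–388.

[9] T.J. Jiang, Distribution of random functional of a Dirichlet process on the unit disk, Statist. Probab. Lett. 12 (1991) 263–265.

[10] T.J. Jiang, J.M. Dickey, K.-L. Kuo, A new multivariate transform and the distribution of a random functional of a Ferguson–Dirichlet process, Stochastic Process. Appl. 111 (2004) 77–95.

[11] T.J. Jiang, K.-L. Kuo, Distribution of a random functional of a Ferguson–Dirichlet process over the unit sphere, Electron. Commun. Probab. 13 (2008) 518–525.

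[12] N.M. Katz, Exponential Sums and Differential Equations, Princeton University Press, 1990.

[13] A. Khovanskii, Topological Galois Theory, Springer, Heidelberg, 2014.

[14] G. Letac, M. Piccioni, Dirichlet random walks, J. Appl. Probab. 51 (2014) 1081–1099; numbering as in arXiv:1310.6279.

[15] A. Lijoi, I. Prünster, Distributional properties of means of random probability measures, Stat. Surv. 3 (2009) 47–95.

[16] R.D. Lord, The use of the Hankel transform in statistics. I. General theory and examples, Biometrika 41 (1954) 44–55.

[17] A. Ostrowski, Sur les relations algébriques entre les intégrales indéfinies, Acta Math. 78 (1946) 315–318.

[18] E. Regazzini, A. Guglielmi, G. Di Nunno, Theory and numerical analysis for exact distributions of functionals of a Dirichlet process, Ann. Statist. 30 (2002) 1376–1411.

[19] M. Rosenlicht, Integration in finite terms, Amer. Math. Monthly 79 (1972) 963–972.

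[20] M. van der Put, M.F. Singer, Galois Theory of Linear Differential Equations, Springer, Berlin, 2003.
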